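\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{upgreek}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\TV}{\mathrm{TV}}

\title{Single Trajectory Risk Control\\ without Comparison to Independent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Lee and Matni that risk-controlling prediction sets (RCPS) remain approximately valid when calibrated on one mixing trajectory. The proof needs only Hoeffding's lemma, convexity, and the inequality $1\le e^{-v}+v$. It yields a stronger bound, and it recovers the original constants for exactly those loss ranges and numbers of blocks for which they are valid in general. We then show that their second theorem, on arbitrary adapted data, is false as stated. A few lines prove its conclusion, with no decoupling or symmetrization, once the threshold is restricted to $\delta^{-15}$ values, where $\delta$ is the failure probability.
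\end{abstract}

\section{Introduction}

A learned model of a dynamical system often has to be calibrated on a single run of that system. Risk-controlling prediction sets \cite{bates} calibrate a model by enlarging a set around its prediction until the empirical loss is small enough. Their classical analysis assumes independent and identically distributed (iid) samples, which a single run does not provide.

Lee and Matni \cite{lee} state two guarantees for this setting. Their main risk bound, for mixing data, is derived by splitting the trajectory into subsamples, comparing the joint law of each subsample with an iid law through the blocking lemma \cite{yu,km17}, and combining the resulting tail bounds. Their second guarantee, for adapted data, is derived using a decoupled tangent sequence and symmetrization over binary trees. Both arguments therefore pass through an auxiliary process. Both also treat the calibrated threshold as fixed, although it depends on the data.

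In this note we work with the observed trajectory alone, and we account for the randomness of the threshold. We obtain the following.
\begin{itemize}
\item In Section~\ref{sec:mixing}, we prove the mixing guarantee \cite[Theorem 1 and Corollary 1]{lee} by taking the expectation of one pointwise inequality. No blocking lemma, coupling, or union bound is used. The printed constants need two conditions that \cite{lee} omits. For the coverage loss, they say only that there are at least three blocks. See Theorem~\ref{thm:mixing} and Corollary~\ref{cor:marginal}, and Example~\ref{ex:sharp} for the necessity of both conditions.
\item In Section~\ref{sec:weighted}, we treat the adapted guarantee \cite[Theorem 2]{lee}. We cannot prove it at full strength, because it is false. We prove it, with the same error terms, for thresholds on a very fine grid. See Theorem~\ref{thm:weighted} and Examples~\ref{ex:dyadic} and~\ref{ex:coin}.
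\end{itemize}

\subsection{Related Work}

\paragraph{Calibration with dependent data.}
The closest work is \cite{lee}, whose blocking argument follows Tu and Recht \cite{tu}. We know of no other proof of its mixing guarantee. Oliveira et al.\ \cite{oliveira} apply blocking to split conformal prediction. Barber and Pananjady \cite{bp} avoid blocking, but they bound marginal coverage, whereas the guarantee considered here is training-conditional. The first step of our proof, which uses monotonicity to replace the random threshold by a fixed one, is due to Bates et al.\ \cite{bates}. We phrase it so that the risk need not be continuous.

\paragraph{Martingale methods for mixing data.}
Writing a sum as interleaved martingales plus a bias is a known device. Agarwal and Duchi \cite{ad} use it under the same mixing condition as ours, with Azuma's inequality and a union bound over the martingales. Ab\'el\`es, Clerico and Neu \cite{acn} give a related bound when the bias is small almost surely. Merging interleaved sums by convexity goes back to Hoeffding \cite[Section 5]{hoeffding}. When the bias is small only in expectation, it is usually given its own share of the deviation and its own tail bound, as in \cite{ad,ml}. We instead linearize the exponential in the bias. This elementary step removes the extra parameter and leads directly to the constants of \cite{lee}.

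\paragraph{Uniform laws for adapted data.}
Rakhlin, Sridharan and Tewari \cite{rst} showed that threshold functions do not obey a uniform martingale law of large numbers. Example~\ref{ex:dyadic} adapts the standard dyadic construction behind this fact to the threshold that RCPS selects. Our remedy, a union bound over a grid, is also standard, and Mineiro and Howard \cite{mh} develop a multiscale version of it.

\section{Problem Formulation}

We observe $Z_t=(x_t,y_t)$, $t=1,\dots,T$, from a stochastic process, such as a dynamical system with $y_t=x_{t+1}$. We are given prediction sets $C_\lambda(x)$ that grow with $\lambda\ge0$, and a measurable loss
\[
\ell_\lambda(z):=\ell(y,C_\lambda(x))\in[0,B],\qquad z=(x,y),
\]
that is nonincreasing in $\lambda$. The coverage loss $\mathbf 1(y\notin C_\lambda(x))$ has $B=1$.

Fix a tolerance $\varepsilon\in[0,B]$ and deterministic weights $w_t\ge0$ that sum to one. Throughout, $\hl$ is any measurable function of $Z_{1:T}$ such that
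\begin{equation}\label{eq:feasible}
\sum_{t=1}^T w_t\,\ell_{\hl}(Z_t)\le\varepsilon .
\end{equation}
RCPS as defined in \cite{lee} takes the infimum of the thresholds satisfying this inequality, and both proofs there use \eqref{eq:feasible} at that infimum.\footnote{The infimum satisfies \eqref{eq:feasible} if some threshold does and the loss is right-continuous in $\lambda$. Some such convention is needed: for the coverage loss with $C_\lambda=(-\lambda,\lambda)$, $y_t\equiv1$ and $\varepsilon<1$, the infimum is $1$ and its risk is $1$. We also read the average in \cite[Eq.~(4)]{lee} as running over all $T$ samples, as it does in the proof there.} All our examples use this smallest threshold, with $C_\lambda(x)=[-\lambda,\lambda]$ and $\ell_\lambda(z)=B\,\mathbf 1(|y|>\lambda)$.

\subsection{Notation}

We write $Z_{1:t}=(Z_1,\dots,Z_t)$, and conditioning on $Z_{1:0}$ is vacuous. We set $\|P-Q\|_{\TV}=\sup_A|P(A)-Q(A)|$, so that
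\begin{equation}\label{eq:tv}
|\E_P\,g-\E_Q\,g|\le B\,\|P-Q\|_{\TV}\qquad\text{for measurable $g$ with values in $[0,B]$.}
\end{equation}
The symbols $\xi,\xi_1,\xi_2,\dots$ denote independent fair $\{0,1\}$-valued bits.

\section{Risk-Controlling Prediction Sets under Mixing}\label{sec:mixing}

In this section the weights are $w_t=1/T$. We recall the mixing coefficient and the one estimate we need, and then prove the main theorem.

\subsection{Preliminaries}

\begin{definition}[Mixing coefficient \cite{ad,km17,lee}]
For a process with stationary distribution $\Pi$, let
\[
\upbeta(k):=\sup_{t\ge1}\ \E\,\big\|\PP(Z_{t+k}\in\cdot\mid Z_{1:t})-\Pi\big\|_{\TV}.
\]
The stationary risk is $R(\lambda):=\E_\Pi\,\ell_\lambda$.
\end{definition}

Hoeffding's lemma \cite{hoeffding} states that $\E\,e^{a(\E X-X)}\le e^{a^2B^2/8}$ for every real $a$ and every random variable $X\in[0,B]$. We use its usual iterated form.

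\begin{proposition}[Iterated Hoeffding lemma \cite{hoeffding,azuma}]\label{prop:mgf}
Let $X_1,\dots,X_r\in[0,B]$ be adapted to $\mathcal G_0\subseteq\dots\subseteq\mathcal G_r$. For all real $a_1,\dots,a_r$,
\[
\E\exp\Big(\sum_{i=1}^r a_i\big(\E[X_i\mid\mathcal G_{i-1}]-X_i\big)\Big)\le\exp\Big(\frac{B^2}{8}\sum_{i=1}^r a_i^2\Big).
\]
\end{proposition}

\begin{proof}
Condition on $\mathcal G_{r-1}$, apply Hoeffding's lemma to the last factor, and induct on $r$.
\end{proof}

\subsection{Results}

\begin{theorem}[RCPS under mixing]\label{thm:mixing}
Let $T=mn$ for positive integers $m,n$, and let $B\le\sqrt2$. For every $\gamma>0$,
\begin{equation}\label{eq:main}
\PP\big(R(\hl)>\varepsilon+\gamma\big)\le e^{B^2-m\gamma^2}+2\gamma Bm\,\upbeta(n).
\end{equation}
In particular, if $n\ge e^{B^2}$ and $BT\upbeta(n)<\delta<1$, then
\begin{equation}\label{eq:lm1}
\PP\big(R(\hl)\le\varepsilon+\gamma\big)\ge1-\delta
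\qquad\text{for}\qquad
\gamma=\sqrt{\frac1m\log\frac{n}{\delta-BT\upbeta(n)}}.
\end{equation}
\end{theorem}

Statement \eqref{eq:lm1} is Theorem 1 of \cite{lee}. Its hypothesis $\upbeta(k)=O(1/k)$ is not needed. The conditions $B\le\sqrt2$ and $n\ge e^{B^2}$ do not appear there, but Example~\ref{ex:sharp} shows that \eqref{eq:lm1} is false in general as soon as either one fails.

These conditions concern only the constants. For arbitrary $B$ and $n$, applying \eqref{eq:main} to the rescaled loss $\sqrt2\,\ell/B$ gives
\[
\PP\big(R(\hl)>\varepsilon+\gamma\big)\le e^{2-2m\gamma^2/B^2}+4(\gamma/B)\,m\,\upbeta(n).
\]
By comparison, the failure probability in \eqref{eq:lm1} is $\delta=n\big(e^{-m\gamma^2}+Bm\upbeta(n)\big)$. Thus \eqref{eq:main} saves a factor of order $n$ in both terms.

\begin{proof}[Proof of Theorem~\ref{thm:mixing}]
Let $\Lambda=\{\lambda:R(\lambda)>\varepsilon+\gamma\}$, which we may assume is nonempty, and let $g=\inf_{\lambda\in\Lambda}\ell_\lambda$. This function does not depend on the data. By monotonicity it is the limit of a nonincreasing sequence $\ell_{\lambda_k}$ with $\lambda_k\in\Lambda$, so it is measurable and $\mu:=\E_\Pi\,g\in[\varepsilon+\gamma,B]$. For $t>n$ put $p_t=\E[g(Z_t)\mid Z_{1:t-n}]$, and define
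\[
U=\frac1n\sum_{t=n+1}^T\big(p_t-g(Z_t)\big),\qquad V=\frac1n\sum_{t=n+1}^T|\mu-p_t| .
\]

If $\hl\in\Lambda$, then $0\le g\le\ell_{\hl}$, and \eqref{eq:feasible} gives $U+V\ge(m-1)\mu-m\varepsilon\ge m\gamma-B$. Since $1\le e^{-2\gamma V}+2\gamma V$ and $V\ge0$, we obtain the pointwise inequality
\begin{equation}\label{eq:pointwise}
\mathbf 1(\hl\in\Lambda)\le e^{2\gamma(U-m\gamma+B)}+2\gamma V .
\end{equation}

We now take expectations. By \eqref{eq:tv}, $\E|\mu-p_t|\le B\upbeta(n)$, so $\E V\le Bm\upbeta(n)$. Next, $U$ is the average of the sums
\[
U_j=\sum_{i=1}^{m-1}\big(p_{j+in}-g(Z_{j+in})\big),\qquad j=1,\dots,n.
\]
Proposition~\ref{prop:mgf} with $\mathcal G_i=\sigma(Z_{1:j+in})$, $a_i=2\gamma$ and $B^2\le2$ gives $\E e^{2\gamma U_j}\le e^{(m-1)\gamma^2}$. By convexity, the same bound holds for $\E e^{2\gamma U}$. This proves \eqref{eq:main}, because
\[
(m-1)\gamma^2-2m\gamma^2+2\gamma B=B^2-m\gamma^2-(B-\gamma)^2 .
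\]

Finally, \eqref{eq:lm1} is trivial if $\gamma\ge B$. Otherwise $2\gamma\le1+B^2\le e^{B^2}\le n$, so the right side of \eqref{eq:main} is at most $ne^{-m\gamma^2}+BT\upbeta(n)=\delta$.
\end{proof}

The factor $e^{B^2}$ pays for the first $n$ samples, about which $\upbeta(n)$ says nothing. Suppose their marginal laws are also within $\upbeta(n)$ of $\Pi$, as they are for a stationary process. Then we may keep them in $U$ and $V$, with $p_t=\E g(Z_t)$. Each $U_j$ now has $m$ terms, and $U+V\ge m\gamma$ when $\hl\in\Lambda$, so the factor disappears. For general processes, both conditions of the theorem are needed.

\begin{example}[Necessity of the two conditions]\label{ex:sharp}
In both parts $x_t=0$, and $\upbeta(k)=0$ for all $k\ge n$.

(a) Suppose $n<e^{B^2}$. Take $m=1$, $\varepsilon=0$ and $y_t=\mathbf 1(t>n)$, so that $y=1$ under $\Pi$. Then $\hl=0$ and $R(\hl)=B$. This exceeds $\gamma=\sqrt{\log(n/\delta)}$ when $\delta$ is close to $1$, so the probability in \eqref{eq:lm1} is zero.

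(b) Suppose $B>\sqrt2$, and fix any $n$. Take $y_t=\xi_{\lceil t/n\rceil}$ and $\varepsilon=B/2-\gamma-1/m$, where $\gamma=\sqrt{\log(n/\delta)/m}$ and $m$ is large. If $\frac Bm\sum_{i\le m}\xi_i\le\varepsilon$, then $\hl=0$ and $R(\hl)=B/2>\varepsilon+\gamma$. As $m\to\infty$, the probability of this event tends to $\Phi\big(-2\sqrt{\log(n/\delta)}/B\big)$, where $\Phi$ is the standard normal distribution function. The limit is $\delta^{2/B^2+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$.
\end{example}

The guarantee for a future test point, \cite[Corollary 1]{lee}, follows by the same observation as in that paper.

\begin{corollary}[RCPS at time $T+k$]\label{cor:marginal}
Let $\PP_{T+k}$ be the marginal law of $Z_{T+k}$. In the setting of \eqref{eq:lm1}, with probability at least $1-\delta$,
\[
\int\ell_{\hl}\,d\PP_{T+k}\le\varepsilon+\gamma+B\upbeta(k).
\]
\end{corollary}

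\begin{proof}
The law $\PP_{T+k}$ is the mean of $\PP(Z_{T+k}\in\cdot\mid Z_{1:T})$, so $\|\PP_{T+k}-\Pi\|_{\TV}\le\upbeta(k)$ by convexity. Now apply \eqref{eq:tv} and \eqref{eq:lm1}.
\end{proof}

\section{Risk-Controlling Prediction Sets without Mixing}\label{sec:weighted}

We now allow arbitrary processes and arbitrary weights. The risk becomes a random function of $\lambda$, so the set $\Lambda$ of bad thresholds is random too. The dependence of $\hl$ on the data, which was harmless in Section~\ref{sec:mixing}, is now a real obstacle.

\subsection{Preliminaries}

Define the conditional risks and their weighted average by
\[
R_t(\lambda):=\int\ell_\lambda(z)\,\PP(Z_t\in dz\mid Z_{1:t-1}),\qquad
\bar R(\lambda):=\sum_{t=1}^Tw_tR_t(\lambda).
\]
Theorem 2 of \cite{lee} asserts that, for every adapted process and every $\delta\in(0,1)$,
\begin{equation}\label{eq:lm2}
\PP\big(R_{T+1}(\hl)\le\varepsilon+\gamma(w)+\eta(w)\big)\ge1-\delta,
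\end{equation}
where $\gamma(w)=B\|w\|_2\sqrt{8\log(1/\delta)}$ and $\eta(w)=R_{T+1}(\hl)-\bar R(\hl)$. The term $R_{T+1}(\hl)$ cancels, so the event in \eqref{eq:lm2} is simply $\{\bar R(\hl)\le\varepsilon+\gamma(w)\}$.

\subsection{Results}

\begin{theorem}[Weighted RCPS on a grid]\label{thm:weighted}
Suppose $\hl$ takes values in a fixed set of $N$ points. For every process and every $\gamma>0$,
\begin{equation}\label{eq:grid}
\PP\big(\bar R(\hl)>\varepsilon+\gamma\big)\le N\exp\Big(-\frac{2\gamma^2}{B^2\|w\|_2^2}\Big).
\end{equation}
In particular, \eqref{eq:lm2} holds whenever $N\le\delta^{-15}$.
\end{theorem}

The decoupling argument of \cite{lee} handles $\ell_{\hl}$ as a fixed function, so what it establishes is the case $N=1$. In that case \eqref{eq:grid} improves $\gamma(w)$ by a factor of four.

The restriction on $N$ is mild. Rounding $\hl$ upward preserves \eqref{eq:feasible}, and $20^{15}>2^{64}$, so for $\delta\le0.05$ the theorem covers any threshold that satisfies \eqref{eq:feasible} and is stored in $64$ bits. If $\hl\le D$ and $\bar R$ is $L$-Lipschitz for constants $D$ and $L$, the rounding can be confined to the analysis. The grid $D/N,2D/N,\dots,D$ with $N=\lfloor\delta^{-15}\rfloor$ then gives \eqref{eq:lm2} for the unrounded threshold, with an additional error $LD/N$.

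\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
By \eqref{eq:feasible}, the event in \eqref{eq:grid} implies that $\sum_tw_t\big(R_t(\lambda)-\ell_\lambda(Z_t)\big)>\gamma$ for one of the $N$ points $\lambda$. For each fixed $\lambda$ and $s>0$, Markov's inequality and Proposition~\ref{prop:mgf} with $a_t=sw_t$ bound the probability of this by $\exp(-s\gamma+s^2B^2\|w\|_2^2/8)$. Take $s=4\gamma/(B^2\|w\|_2^2)$ and sum over $\lambda$. At $\gamma=\gamma(w)$, the right side of \eqref{eq:grid} equals $N\delta^{16}$.
\end{proof}

With no restriction on $\hl$, the bound \eqref{eq:lm2} fails even for a marginally stable linear system with independent noise. In the next two examples, $B=1$ and $w_t=1/T$, so $\gamma(w)\to0$ as $T\to\infty$ for fixed $\delta$.

\begin{example}[Failure of \eqref{eq:lm2}]\label{ex:dyadic}
Let $x_1=0$ and $y_t=x_{t+1}=x_t+2^{-t}\xi_t$. Then $0\le y_1\le\dots\le y_T$, so $\hl\le y_T$. If $\xi_t=0$ for some $t\le T$, then
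\[
\hl\le y_T\le x_t+\sum_{s=t+1}^T2^{-s}<x_t+2^{-t}.
\]
The conditional law of $y_t$ given $Z_{1:t-1}$ puts mass $1/2$ on $x_t+2^{-t}$. Hence $R_t(\hl)\ge(1-\xi_t)/2$ for every $t\le T$, and
\[
\bar R(\hl)\ge\frac1{2T}\sum_{t=1}^T(1-\xi_t).
\]
The right side tends to $1/4$ almost surely. So for every $\varepsilon<1/4$ and every $\delta\in(0,1)$, the probability in \eqref{eq:lm2} tends to zero.
\end{example}

In \cite{lee}, the quantity $R_t(\hl)$ is written $\E[\ell_{\hl}(Z_t)\mid Z_{1:t-1}]$. This could also be read as averaging over the randomness of $\hl$. The assertion is false under that reading as well.

\begin{example}[Failure under the other reading]\label{ex:coin}
Let $T$ be even, $\varepsilon=1/2$ and $x_t=0$. Let $y_t=1$ for $t\le T/2$ and $y_t=2\xi$ for $t>T/2$. Then $\hl=\xi$, and $\ell_{\hl}(Z_t)$ equals $1-\xi$ for $t\le T/2$ and $\xi$ afterwards. Its conditional expectation given $Z_{1:t-1}$ is $1/2$ for $t\le T/2+1$ and $\xi$ afterwards. On the event $\xi=1$,
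\[
\frac1T\sum_{t=1}^T\E\big[\ell_{\hl}(Z_t)\mid Z_{1:t-1}\big]=\frac34-\frac1{2T},
\]
which exceeds $\varepsilon+\gamma(w)$ for large $T$. The time $T+1$ term cancels as before, so the assertion fails for every $\delta<1/2$.
\end{example}

\section{Discussion}

Risk control along a mixing trajectory does not require the joint law of any subsample to be compared with an iid law. Monotonicity reduces the problem to one bounded function, and only the conditional means of that function matter. Inequality \eqref{eq:pointwise} then charges the fluctuation exponentially and the bias linearly, which matches the information available about each.

The two settings differ in whether the risk being controlled is deterministic. When it is, calibrating the threshold on the data costs nothing. When it depends on the trajectory, some cost is unavoidable. In Example~\ref{ex:dyadic}, the threshold takes at most $N=2^T$ values and the excess risk is of constant order, so the term of order $\sqrt{(\log N)/T}$ allowed by \eqref{eq:grid} does occur. Rules that also choose the weights from the data would need a similar accounting.

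\end{document}
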